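# How Many Quantile Levels Does Variance Reduced Median-of-Means Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance reduced median-of-means (VRMOM) estimator of Tu, Liu, Mao and Chen corrects the median-of-means (MOM) using $K$ quantile levels. Its authors conjectured that, for large $K$, the coordinate-wise version is more efficient than MOM in any dimension $p$. We show that the answer depends on the order of the limits. The conjecture holds, uniformly over covariance matrices, when $K$ is large and at least a fixed positive power of $\log p$. However, it fails in high dimension for every fixed $K\ge2$, and the worst ratio of the two variances tends to $4/3$ as $K$ grows. Other levels or weights cannot repair this. We prove that order $\log\log p$ levels are necessary and sufficient to reduce the univariate variance by a fixed amount without losing to MOM in any direction. The lower bound holds for Gaussian one-factor models with arbitrarily weak correlations. The upper bound rests on a new inequality for Hadamard powers of correlation matrices.

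**Keywords:** Byzantine robustness, median-of-means, composite quantiles, statistical efficiency, Hadamard powers

## 1 Introduction

When a sample is split among machines that cannot all be trusted, their local means must be combined robustly. The coordinate-wise median does this cheaply and gives the MOM estimator. The price is an asymptotic variance $\pi/2$ times that of the sample mean in each coordinate.

Tu et al. (2021) reduced this price with one Newton step based on $K$ quantile levels. For their VRMOM estimator, the factor tends to $\pi/3$ as $K\to\infty$. This figure describes only the diagonal of the limiting covariance matrix. Inference on a contrast depends on the whole matrix, as does inference on a regression coefficient computed from aggregated gradients. Tu et al. checked numerically that the matrix comparison favors VRMOM when $p=2$ and $K\to\infty$. In their Remark 4 they conjectured the same for $p>2$. This leads to the question studied here:

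> *How many quantile levels are needed to improve on MOM in every direction, whatever the covariance of the data?*

### 1.1 Contributions and Related Works

We give three answers.

1. **No fixed number of levels is enough.** Every symmetric weighted average of finitely many quantiles, other than the median itself, loses to MOM in some Gaussian model. If its univariate efficiency is close to one, its variance can be almost twice that of MOM.
2. **The conjecture holds if $K$ grows slowly with $p$.** VRMOM then retains at most $1/4+o(1)$ of the excess variance of MOM over the sample mean, in every direction. If $K\to\infty$ with $K=o(\log\log p)$, the worst-case fraction tends to $4/3$ instead. Both constants are exact.
3. **The optimal number of levels is of order $\log\log p$.** It is attained by randomly perturbed levels.

Averaging a few quantiles to gain efficiency goes back to Mosteller (1946), and VRMOM builds on the composite quantile method of Zou and Yuan (2008). Wang, Zhu and Zhu (2023) extend VRMOM to local M-estimators. They obtain the same covariance structure and report the efficiency of a single coordinate. Bickel (1964) showed that coordinate-wise medians and Hodges–Lehmann estimators can have arbitrarily small Gaussian efficiency relative to the mean when $p\ge3$. Our benchmark is the median, and we know of no earlier result on the number of levels needed to dominate it.

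The proofs concern power series applied entrywise to correlation matrices. By Schoenberg (1942), such a series preserves positive semidefiniteness in all dimensions exactly when its coefficients are nonnegative. Our Lemma 2 is a quantitative form of the necessity part. In fixed dimension, Belton et al. (2016) and Khare and Tao (2021) study which coefficients can be negative when the diagonal is not fixed. We use the unit diagonal to allow a sparse set of negative coefficients of the same order as the positive ones.

Our starting point is the inequality $R\circ R\succeq \mathbf 1\mathbf 1^{\rm T}/p$ of Vybíral (2020); see also Khare (2021). We extend it to a complex disc using swap operators, as in the swap test of quantum information. The remaining tools are classical: Dirichlet approximation, van der Corput's estimates, and the Halász–Montgomery argument for large values.

### 1.2 Paper Organization and Notations

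Section 2 defines the estimators and states the results. Section 3 applies them to distributed optimization, and Section 4 concludes. The proofs are in the appendices.

We write $\Phi$ and $\psi$ for the distribution function and density of $Z\sim\mathcal N(0,1)$. The Hermite polynomials are defined by $\sum_j \mathrm{He}_j(x)z^j/j!=e^{xz-z^2/2}$. The entrywise product of matrices is $\circ$, and $R^{\circ j}$ is the entrywise power, with $R^{\circ0}=\mathbf 1\mathbf 1^{\rm T}$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Constants $c,C>0$ may change between lines and never depend on $K$ or $p$. Results of Tu et al. are numbered as in their arXiv version.

## 2 Methods and Main Results

### 2.1 VRMOM Estimators with General Levels

Let $N=(m+1)n$ i.i.d. vectors with mean $\mu\in\mathbb R^p$ and positive definite covariance $\Sigma$ be divided equally among machines $0,\dots,m$. Machine $0$ is trusted. Machine $j$ reports $\bar X_j$, which is its local mean if it is honest and is arbitrary if it is Byzantine.

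**Definition 1 (Design).** A design with $K$ levels is a probability measure $w=\sum_{k=1}^Kw_k\delta_{\Delta_k}$ on $\mathbb R$ that is symmetric about zero.

In each coordinate, let $\hat\mu$ be the median of the reports and $\hat\sigma^2$ the sample variance on machine $0$. Define

$$
\bar\mu_w=\hat\mu-\frac{\hat\sigma}{(m+1)\sqrt n}\sum_{j=0}^m\sum_{k=1}^K\frac{w_k}{\psi(\Delta_k)}\left\{\mathbb I\Big(\bar X_j\le\hat\mu+\frac{\hat\sigma\Delta_k}{\sqrt n}\Big)-\Phi(\Delta_k)\right\}. \tag{1}
$$

The original VRMOM estimator has $\Delta_k=\Phi^{-1}(k/(K+1))$ and $w_k\propto\psi(\Delta_k)$. For each design, the correction in (1) is $O(\hat\sigma/\sqrt n)$ whatever the reports are, so the robustness of MOM is retained.

For $r\ge0$, put

$$
H_r(x)=\frac{\mathrm{He}_{2r}(x)}{\mathrm{He}_{2r}(0)},\qquad b_r=b_r(w)=\int H_r\,dw,\qquad c_r=\frac{\binom{2r}{r}}{4^r(2r+1)}.
$$

Then $b_0=c_0=1$, $c_r\asymp(1+r)^{-3/2}$ and $\sum_rc_r\rho^{2r+1}=\arcsin\rho$. Write $\Sigma=DRD$, where $D$ is positive diagonal and $R$ is a correlation matrix.

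**Proposition 1 (Asymptotic covariance).** *Fix $p$, $w$ and a data distribution with finite third moments. Suppose that $m\to\infty$, $m=o(n)$, and $o(\sqrt m)$ machines are Byzantine. Then $\sqrt N(\bar\mu_w-\mu)\xrightarrow{d}\mathcal N(0,\mathcal C_w)$, where*

$$
\mathcal C_w=D\Big(\sum_{r\ge0}c_rb_r^2\,R^{\circ(2r+1)}\Big)D. \tag{2}
$$

*The limiting covariance $\mathcal C_{\rm MOM}$ of MOM is the case $w=\delta_0$, for which every $b_r$ equals one.*

The term $r=0$ in (2) is $\Sigma$, the limiting covariance of the uncorrupted sample mean. We assess a design by its univariate variance and its worst excess variance relative to MOM:

$$
V(w)=\sum_{r\ge0}c_rb_r^2,\qquad
\Lambda(w,p)=\sup_{\Sigma\succ0,\ v\ne0}\frac{v^{\rm T}(\mathcal C_w-\Sigma)v}{v^{\rm T}(\mathcal C_{\rm MOM}-\Sigma)v}.
$$

Thus $\Lambda(w,p)\le1$ exactly when $\mathcal C_w\preceq\mathcal C_{\rm MOM}$ for every $\Sigma$ in dimension $p$. By the Schur product theorem, the denominator is positive and

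$$
\Lambda(w,p)\le\sup_{r\ge1}b_r^2. \tag{3}
$$

**Why the order of limits matters.** For the original design, $b_r\to2^{-r}$ for each fixed $r$ as $K\to\infty$. The series in (2) becomes the classical function $2\arcsin(\rho/2)$, and comparing coefficients gives

$$
\lim_{K\to\infty}\mathcal C_w-\Sigma\ \preceq\ \tfrac14(\mathcal C_{\rm MOM}-\Sigma).
$$

This settles the conjecture for each fixed $\Sigma$. For fixed $K$, however, $b_r$ does not decay in $r$. It behaves like the almost periodic sum

$$
\sum_kw_ke^{\Delta_k^2/4}\cos(\sqrt{2r}\,\Delta_k),
$$

which exceeds one whenever the phases nearly align. The main task is to determine how large $p$ must be before a correlation matrix can single out these rare indices.

### 2.2 Theories for VRMOM Estimators

A *one-factor correlation matrix* has off-diagonal entries $\lambda_l\lambda_{l'}$, with loadings $\lambda_l\in[0,1)$. It is the covariance of the variables $\lambda_lZ_0+(1-\lambda_l^2)^{1/2}Z_l$, where $Z_0,\dots,Z_p$ are independent standard normal.

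**Theorem 1 (Lower bound for all designs).**

*(a) If $w\neq\delta_0$, then $\Lambda(w,p)>1$ for all sufficiently large $p$.*

*(b) For $\eta,\varepsilon\in(0,1)$, there is $C=C(\eta,\varepsilon)$ with the following property. Suppose that $w$ has at most $K$ levels, $V(w)\le\pi/2-\eta$, and $p\ge\exp(\exp(CK))$. Then some one-factor correlation matrix $\Sigma$ with loadings at most $\varepsilon$ and some unit vector $v$ satisfy*

$$
v^{\rm T}\mathcal C_wv\ge(1+\eta^2/7)\,v^{\rm T}\mathcal C_{\rm MOM}v.
$$

*(c) There is $\eta_0(\varepsilon)>0$ such that the factor $1+\eta^2/7$ in (b) can be replaced by $2-\varepsilon$ whenever $V(w)\le1+\eta_0(\varepsilon)$.*

The constants do not depend on the positions of the levels or on their weights. Part (c) shows that nearly perfect univariate efficiency forces a substantial loss in some multivariate model.

For the upper bounds, fix a scale $a>0$. Choose $\tau_k\in((k-1)/K,k/K)$ with $\tau_{K+1-k}=1-\tau_k$, and let $w^K$ be the design

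$$
\Delta_k=a\,\Phi^{-1}(\tau_k),\qquad w_k\propto\psi(\Delta_k). \tag{4}
$$

We call it *equispaced* if $\tau_k=k/(K+1)$. We call it *jittered* if the $\tau_k$ with $k\le K/2$ are independent and uniform on their intervals. Jittered levels are drawn once and then used for all machines and coordinates.

**Theorem 2 (Two efficiency regimes).** *Let $\theta=1/(1+a^2)$. As $K\to\infty$, $V(w^K)\to\theta^{-1}\arcsin\theta$. If also $p\to\infty$, the following hold.*

*(a) For the equispaced design, $\Lambda(w^K,p)\to\theta^2$ if $\log p\le K^B$ for some fixed $B$.*

*(b) There is $c=c(a)>0$ such that, for the jittered design, $\Lambda(w^K,p)\to\theta^2$ in probability if $\log\log p\le cK$.*

*(c) For any designs of the form (4), $\Lambda(w^K,p)\to2/(1+\theta)$ if $K=o(\log\log p)$.*

*The upper bounds in (a) and (b) also hold for bounded $p$.*

The original estimator is the equispaced design with $a=1$. Its limits in (a) and (c) are $1/4$ and $4/3$. In (c), the worst ratio of the full variances has the same limit as $\Lambda$. Taking $a$ large brings the univariate efficiency arbitrarily close to one, and shows that the constant $2$ in Theorem 1(c) is optimal.

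**Theorem 3 (Optimal number of levels).** *Fix $V_0\in(1,\pi/2)$. Let $K^*(p)$ be the smallest number of levels of a design with $V(w)\le V_0$ and $\mathcal C_w\preceq\mathcal C_{\rm MOM}$ for every $\Sigma$ in dimension $p$. There are $c,C>0$, depending only on $V_0$, such that for large $p$,*

$$
c\log\log p\le K^*(p)\le C\log\log p.
$$

Inequality (3) cannot give these upper bounds, because every design other than $\delta_0$ has $\sup_r b_r^2>1$. We use instead the following inequality, which limits the contribution of a sparse set of degrees.

**Theorem 4 (Sparse sums of Hadamard powers).** *Let $S$ be a set of positive integers. Suppose that, for every $x\ge1$, the numbers $\lfloor\sqrt{2r}\rfloor$, $r\in S$, take at most $\delta x$ distinct values in $[1,x]$. Then every $p\times p$ correlation matrix $R$ satisfies*

$$
\sum_{r\in S}c_rR^{\circ(2r+1)}\preceq C\delta\log(2p)\sum_{r\ge1}c_rR^{\circ(2r+1)},
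$$

*where $C$ is an absolute constant.*

## 3 Application to Byzantine Distributed Optimization

The robust surrogate likelihood method of Tu et al. aggregates local gradients by VRMOM. Let $\Gamma$ be the population Hessian and $\Sigma$ the gradient covariance at the true parameter. Under the conditions of their Theorem 7, a contrast $u$ of the resulting estimator has asymptotic variance $u^{\rm T}\Gamma^{-1}\mathcal C_w\Gamma^{-1}u$, where $w$ is the original design. They state the same formula with $\mathcal C_{\rm MOM}$ for median aggregation.

The substitution $v=\Gamma^{-1}u$ transfers our comparisons to these formulas. In the regime of Theorem 2(a), VRMOM removes at least $3/4-o(1)$ of the excess variance of median aggregation. This holds for every contrast, however ill-conditioned the Hessian is.

The counterexample also transfers. Consider least squares with covariates $\mathcal N(0,R)$, independent standard normal noise, and half the squared error as the loss. Then $\Gamma=\Sigma=R$. With $R$ and $v$ from Theorem 1, the contrast $u=Rv$ has a larger asymptotic variance under VRMOM aggregation than under median aggregation.

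## 4 Conclusions and Future Work

No fixed design improves on the coordinate-wise median in all dimensions, and the optimal number of levels grows like $\log\log p$. These statements concern limiting covariance matrices. The dimensions in our counterexamples are far too large to simulate, so the positive results are the ones more relevant to practice.

One gap remains for the equispaced design. We show that it needs at least order $\log\log p$ levels, and that $(\log p)^\varepsilon$ levels suffice for every fixed $\varepsilon>0$ and large $p$. We do not know whether it attains the optimal order. Our method would require cancellation in $\sum_k\exp\{it\Phi^{-1}(k/(K+1))\}$, with smooth weights, for $t$ exponentially large in $K$.

## Appendix A: Proof of the Covariance Formula

**Proof of Proposition 1.** Fix a coordinate with mean $\mu$ and variance $\sigma^2$. Let $Y_j$ be the uncorrupted local means, standardized by $x\mapsto\sqrt n(x-\mu)/\sigma$. Let $\hat F$ be the empirical distribution function of the standardized reports, and put

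$$
E(x)=\frac1{m+1}\sum_j\mathbb I(Y_j\le x)-\Phi(x).
$$

The Byzantine reports change the empirical distribution function by $o(m^{-1/2})$. By the Berry–Esseen theorem, the distribution function of $Y_j$ is uniformly within $O(n^{-1/2})=o(m^{-1/2})$ of $\Phi$. The quantile transform and asymptotic equicontinuity of the uniform empirical process therefore give $\|\hat F-\Phi\|_\infty=O_{\mathbb P}(m^{-1/2})$ and

$$
\hat F(x')=\Phi(x')+E(x)+o_{\mathbb P}(m^{-1/2})\quad\text{whenever }x'\xrightarrow{\mathbb P}x. \tag{5}
$$

Hence $y=\sqrt n(\hat\mu-\mu)/\sigma=O_{\mathbb P}(m^{-1/2})$. Also $s=\hat\sigma/\sigma\to1$ in probability. By symmetry of $w$, the function

$$
y\mapsto\sum_kw_k\{\Phi(y+s\Delta_k)-\Phi(\Delta_k)\}/\psi(\Delta_k)
$$

vanishes at zero for every $s$. Its derivative tends to one as $(y,s)\to(0,1)$. Substituting (5) into (1) gives

$$
\frac{\sqrt n(\bar\mu_w-\mu)}\sigma=\frac1{m+1}\sum_j\xi_w(Y_j)+o_{\mathbb P}(m^{-1/2}),\qquad
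\xi_w(z)=\int\frac{\Phi(x)-\mathbb I(z\le x)}{\psi(x)}\,dw(x).
$$

For MOM, (5) at the sample median gives the same expansion with $w=\delta_0$.

The function $\xi_w$ is bounded and has finitely many jumps, and $\mathbb E\xi_w(Y_j)=O(n^{-1/2})$. The vector of standardized local means converges in law to $W\sim\mathcal N(0,R)$. The Lindeberg theorem thus gives joint normality, with covariance entries $D_{ll}D_{l'l'}\mathbb E\{\xi_w(W_l)\xi_w(W_{l'})\}$.

Integration by parts gives $\mathbb E\{\xi_w(Z)\mathrm{He}_j(Z)\}=\int\mathrm{He}_{j-1}\,dw$ for $j\ge1$. This vanishes for even $j$. Formula (2) now follows from

$$
\mathbb E\{\mathrm{He}_j(W_l)\mathrm{He}_{j'}(W_{l'})\}=\mathbb I(j=j')\,j!\,R_{ll'}^j,\qquad \frac{\mathrm{He}_{2r}(0)^2}{(2r+1)!}=c_r.\qquad\blacksquare
$$

Replacing $v$ by $Dv$, we assume from now on that $\Sigma=R$.

## Appendix B: Proof of the Lower Bound

### B.1 Technical Lemmas

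**Lemma 1 (Two Hermite formulas).** *For real $u$ and $x$,*

$$
\sum_{r\ge0}e^{-u^2/2}\frac{(u^2/2)^r}{r!}H_r(x)=\cos(ux). \tag{6}
$$

*Moreover, $|e^{-x^2/2}H_r(x)|\le1$, and with $t_r=\sqrt{2r}$,*

$$
\varepsilon_r:=\sup_x\big|e^{-x^2/2}H_r(x)-e^{-x^2/4}\cos(t_rx)\big|\to0\quad\text{as }r\to\infty. \tag{7}
$$

*Proof.* For (6), take the real part of the generating function at $z=iu$ and use $\mathrm{He}_{2r}(0)=(-1)^r(2r)!/(2^rr!)$.

Differentiating $e^{-x^2/2}=\mathbb E\cos(xZ)$ a total of $2r$ times gives $e^{-x^2/2}H_r(x)=\mathbb E\cos(x\chi)$, where $\chi$ has density proportional to $y^{2r}e^{-y^2/2}$ on $(0,\infty)$. By Stirling's formula and Scheffé's lemma, $\chi-t_r$ converges to $\mathcal N(0,1/2)$ in total variation. This proves the remaining claims. ∎

**Lemma 2 (Isolating one degree).** *Let $r\ge1$, $J=2r+1$ and $0<\delta\le1/2$. Suppose that $\log p\ge CJ\log(2J/\delta)$, where $C$ is a sufficiently large absolute constant. There are a one-factor correlation matrix $R$ with loadings at most $\delta$ and a vector $v\neq0$ such that every design satisfies*

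$$
\min\left\{\frac{v^{\rm T}\mathcal C_wv}{v^{\rm T}\mathcal C_{\rm MOM}v},\ \Lambda(w,p)\right\}\ge\frac{b_r^2}{1+\pi\delta^2/c_r}.
$$

*Proof.* Put $h=\delta/J^2$ and

$$
\lambda_i=ih,\qquad d_i=\frac{(-1)^{J-i}\binom Ji}{J!\,h^J},\qquad 0\le i\le J.
$$

The sum $P_j=\sum_id_i\lambda_i^j$ is the divided difference of $x^j$ at these nodes. It equals zero for $j<J$ and one for $j=J$. For $j>J$, it is the complete homogeneous symmetric polynomial of degree $j-J$ in the nodes, so

$$
0\le P_j\le\Big(\sum_i\lambda_i\Big)^{j-J}\le\delta.
$$

Also $\sum_id_i^2\le(2/h)^{2J}$.

Let $M=\lceil(2/h)^{2J}\delta^{-2}\rceil$. For each $i$, take $M$ coordinates with loading $\lambda_i$ and with entry $d_i/M$ in $v$. This uses $(J+1)M\le p$ coordinates. Give the remaining coordinates loading zero and entry zero. For $j\ge1$,

$$
v^{\rm T}R^{\circ j}v=P_j^2+\frac1M\sum_id_i^2(1-\lambda_i^{2j}),
$$

which lies between $\mathbb I(j=J)$ and $\mathbb I(j=J)+2\delta^2$. By (2) and $\sum_sc_s=\pi/2$,

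$$
v^{\rm T}(\mathcal C_w-R)v\ge c_rb_r^2,\qquad v^{\rm T}\mathcal C_{\rm MOM}v\le c_r+\pi\delta^2.
$$

Both bounds follow. ∎

Next we find a large coefficient at a controlled degree. Define

$$
A_L(w)=\int_{|x|\le L}e^{x^2/4}\,dw(x).
$$

Formula (7) does not control $b_r$ uniformly over designs with extreme levels, so we work with the exact identity (6).

**Lemma 3 (A large coefficient).** *For $L,\varepsilon>0$, there is $C=C(L,\varepsilon)$ such that every design with at most $K$ levels and $V(w)\le\pi/2$ satisfies*

$$
\max_{1\le r\le e^{CK}}b_r^2\ge A_L(w)^2-\varepsilon.
$$

*Proof.* Fix $\zeta\in(0,1)$ and put $\varphi(x)=e^{x^2/4}(1-\zeta|x|/L)_+$. This function is even, Lipschitz and compactly supported. Its Fourier transform is therefore integrable, and $\varphi(x)=\int\kappa_0(s)\cos(sx)\,ds$ for a real even $\kappa_0\in L^1$.

Let $\gamma$ be the density of $\mathcal N(0,1/2)$. The Fourier transform of $\kappa_0*\gamma$ is $(1-\zeta|x|/L)_+$, so $\kappa_0*\gamma$ is a Fejér probability density. Truncate $\kappa_0$ to a bounded symmetric interval to obtain $\kappa$ with $\|\kappa-\kappa_0\|_1\le\zeta$. Then $\|\kappa*\gamma\|_1\le1+\zeta$.

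Let $\Pi_{u,s}$ be Poisson with mean $(u+s)^2/2$, and define signed weights

$$
\omega_u(r)=\int\kappa(s)\,\mathbb P(\Pi_{u,s}=r)\,ds.
$$

Let $U$ be independent and uniform on $[0,1]$. As $u\to\infty$, the density of $(\Pi_{u,s}+U-u^2/2)/u$ converges in $L^1$ to $\gamma(\cdot-s)$, by the Poisson local limit theorem and Scheffé's lemma. Dominated convergence in $s$ gives

$$
\sum_r|\omega_u(r)|\to\|\kappa*\gamma\|_1.
$$

The assumption $V(w)\le\pi/2$ implies $|b_r|\le(\pi/(2c_r))^{1/2}\le C(1+r)$. Since $\kappa$ has compact support, Poisson tail bounds show that the terms with $r=0$ or $r>u^2$ contribute $o(1)$ to $\sum_r|\omega_u(r)b_r|$, uniformly in $w$. Hence there is $u_0=u_0(L,\zeta)\ge1$ such that

$$
\sum_r\omega_u(r)b_r\le(1+2\zeta)\max_{1\le r\le u^2}|b_r|+\zeta\qquad(u\ge u_0). \tag{8}
$$

Let $Q=\lceil2\pi/\zeta\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le Q^K$ such that every $qu_0\Delta_k/(2\pi)$ is within $1/Q$ of an integer. For $u=qu_0$, we have $\cos(u\Delta_k)\ge1-\zeta$ for all $k$. By (6) and the evenness of $\kappa$,

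$$
\sum_r\omega_u(r)b_r=\int\cos(ux)\Big\{\int\kappa(s)\cos(sx)\,ds\Big\}dw(x)\ge(1-\zeta)^2A_L(w)-\zeta. \tag{9}
$$

Since $A_L(w)\le e^{L^2/4}$ and $u^2\le u_0^2Q^{2K}$, the lemma follows from (8) and (9) for a sufficiently small $\zeta=\zeta(L,\varepsilon)$. ∎

### B.2 Proof of Theorem 1

Fix $L,\varepsilon>0$ and suppose that $V(w)\le\pi/2$. Take $r$ from Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma 2 with

$$
\delta=\min\Big\{\varepsilon,\ \tfrac12,\ \big(c_r\varepsilon e^{-L^2/2}/(2\pi)\big)^{1/2}\Big\}.
$$

Because $r\le e^{CK}$ and $c_r\asymp r^{-3/2}$, we obtain the following statement. For $p\ge\exp(\exp(C(L,\varepsilon)K))$, some one-factor correlation matrix with loadings at most $\varepsilon$ and some unit vector $v$ satisfy

$$
\min\left\{\frac{v^{\rm T}\mathcal C_wv}{v^{\rm T}\mathcal C_{\rm MOM}v},\ \Lambda(w,p)\right\}\ge A_L(w)^2-\varepsilon. \tag{10}
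$$

*(a)* If $V(w)>\pi/2$, take $\Sigma=I$. Otherwise, choose $L\ge\max_k|\Delta_k|$. Then $A_L(w)>1$, and (10) applies with small $\varepsilon$.

*(b)* By symmetry of $w$, for almost every $z$,

$$
|\xi_w(z)|=\int\frac{\mathbb I(|x|<|z|)}{2\psi(x)}\,dw(x)\ge\sqrt{\pi/2}\;w\{|x|<|z|\}.
$$

Let $X,X'\sim w$ and $Z$ be independent. Since $V(w)=\mathbb E\xi_w(Z)^2$ and the density of $|Z|$ is at most $\sqrt{2/\pi}$,

$$
V(w)\ge\frac\pi2\,\mathbb P\{|Z|>\max(|X|,|X'|)\}\ge\frac\pi2-\sqrt{\pi\,\mathbb EX^2}.
$$

Thus $\mathbb EX^2\ge\eta^2/\pi$. The inequality $c_1b_1^2+c_2b_2^2\le\pi/2$ bounds $\mathbb EX^4$ by an absolute constant. Therefore, for $L\ge1$,

$$
A_L(w)\ge\mathbb E\{(1+X^2/4)\,\mathbb I(|X|\le L)\}\ge1+\frac{\eta^2}{4\pi}-\frac C{L^2}.
$$

Since $(1+\eta^2/(4\pi))^2>1+\eta^2/7$, the claim follows from (10) after taking $L$ large and decreasing $\varepsilon$, both in terms of $\eta$.

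*(c)* Along any sequence of designs with $V(w)\to1$, we have $b_r\to0$ for each $r\ge1$. All moments of $w$ then converge to those of $Z$, so $w$ converges weakly to $\mathcal N(0,1)$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$, there are $L$ and $\eta_0$ such that $V(w)\le1+\eta_0$ implies $A_L(w)^2\ge2-\varepsilon/2$. Apply (10) with $\varepsilon/2$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Technical Lemmas

In the next two lemmas, $R$ is a $p\times p$ correlation matrix, $A$ is a real positive semidefinite matrix, $v\in\mathbb R^p$, and $L\ge1$ is an integer. Put

$$
q_s=v^{\rm T}(A\circ R^{\circ2s})v\ge0,\qquad
G(z)=\sum_{s=0}^L\binom Ls\Big(\frac{1+z}2\Big)^s\Big(\frac{1-z}2\Big)^{L-s}q_s.
$$

**Lemma 4 (A bound on the disc).** *For complex $|z|\le1$, we have $|G(z)|\le p\,q_L$. Moreover, $q_L\le p\,q_s$ for all $s>L$.*

*Proof.* Write $A$ as a sum of matrices $ee^{\rm T}$ and replace $v$ by $v\circ e$ in each term. This reduces the first claim to $A=\mathbf 1\mathbf 1^{\rm T}$.

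Choose unit vectors $x_l\in\mathbb R^p$ with Gram matrix $R$. Put $y_l=x_l^{\otimes L}$ and $M=\sum_lv_ly_ly_l^{\rm T}$. The matrix $M$ has rank at most $p$ and squared Frobenius norm $q_L$. Its nuclear norm therefore satisfies $\|M\|_*^2\le p\,q_L$.

On $(\mathbb C^p)^{\otimes L}\otimes(\mathbb C^p)^{\otimes L}$, let $W_i$ exchange the $i$th factors of the two copies, and set

$$
U=\prod_{i=1}^L\Big(\frac{1-z}2I+\frac{1+z}2W_i\Big).
$$

Each factor is normal with eigenvalues in $\{1,-z\}$, so $\|U\|\le1$. Expanding the product gives

$$
(y_l\otimes y_{l'})^{\rm T}U(y_l\otimes y_{l'})=\Big(\frac{1-z}2+\frac{1+z}2R_{ll'}^2\Big)^L.
$$

Hence $G(z)=\operatorname{tr}\{U(M\otimes M)\}$, and $|G(z)|\le\|M\|_*^2\le p\,q_L$.

At $z=-1$ this reads $q_0\le p\,q_L$, which is Vybíral's inequality. Applying it with $A\circ R^{\circ2L}$ in place of $A$ and $s-L$ in place of $L$ proves the second claim. ∎

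**Lemma 5 (Local averages).** *For an absolute constant $C$,*

$$
2^{-L}\sum_{s=0}^L\binom Lsq_s\le\frac{C\log(2p)}L\sum_{s=0}^{2L}q_s.
$$

*Proof.* The left side is $G(0)$. Let $k=\lceil2\log_2p\rceil+1$, and let $P$ be the Taylor polynomial of $G$ at zero of degree $k-1$. Cauchy's estimate and Lemma 4 give

$$
\sup_{|z|\le1/2}|G(z)-P(z)|\le2^{1-k}p\,q_L\le\frac{q_L}p\le\frac1L\sum_{s=L+1}^{2L}q_s. \tag{11}
$$

The function $T(t)=P(\tfrac12\sin t)\cos t$ is a trigonometric polynomial of degree at most $k$. Bounding each Fourier coefficient by the mean of $|T|$ yields

$$
G(0)=T(0)\le\frac{2k+1}{2\pi}\int_0^{2\pi}|T(t)|\,dt=\frac{2(2k+1)}\pi\int_{-1/2}^{1/2}|P(z)|\,dz.
$$

Finally, $G\ge0$ on $[-1,1]$, and the beta integral gives $\int_{-1}^1G=2(L+1)^{-1}\sum_{s=0}^Lq_s$. Together with (11), this bounds the last integral as required. ∎

We now turn to the designs (4). Let $\nu_K$ be the uniform distribution on their levels, and define

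$$
g_K(t)=\int e^{-x^2/4}\cos(tx)\,d\nu_K(x),\qquad
g(t)=\mathbb E\{e^{-a^2Z^2/4}\cos(taZ)\}=\frac{e^{-a^2t^2/(2+a^2)}}{\sqrt{1+a^2/2}}.
$$

The distribution function of $\nu_K$ is within $1/K$ of that of $aZ$. For continuous $f$ of total variation $\mathrm{TV}(f)$, integration by parts gives

$$
\Big|\int f\,d\nu_K-\mathbb Ef(aZ)\Big|\le\mathrm{TV}(f)/K. \tag{12}
$$

**Lemma 6 (No early alignment of the phases).** *Fix $\eta>0$.*

*(a) For the equispaced design and fixed $B$, $\sup_{|t|\le K^B}|g_K(t)-g(t)|\le\eta$ for all large $K$.*

*(b) For the jittered design, $\sup_{|t|\le\exp(K\eta^2/128)}|g_K(t)-g(t)|\le\eta$ with probability tending to one.*

*Proof.* (a) For $|t|\le\sqrt K$, (12) gives the bound $O(K^{-1/2})$. It remains to show that $g_K(t)\to0$ uniformly for $\sqrt K\le t\le K^B$.

We use van der Corput's estimate (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13). Let $j\ge2$ and $J=2^{j-1}$. If a smooth real function $f$ satisfies $\lambda\le f^{(j)}\le h\lambda$ on an interval $I$ of length at most $K$, then

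$$
\Big|\sum_{k\in I}e^{2\pi if(k)}\Big|\le C_{j,h}\big(1+K\lambda^{1/(2J-2)}+K^{1-2/J}\lambda^{-1/(2J-2)}\big). \tag{13}
$$

Fix $\zeta\in(0,1/4)$. By symmetry, at a cost of $O(\zeta+1/K)$ in $g_K$, it suffices to consider the indices with $\tau_k\in[1/2+\zeta,1-\zeta]$. Take $f(y)=at\,\Phi^{-1}(y/(K+1))/(2\pi)$.

With $x=\Phi^{-1}(\tau)$, the $j$th derivative of $\Phi^{-1}$ at $\tau$ is $Q_j(x)/\psi(x)^j$, where $Q_1=1$ and $Q_{j+1}=Q_j'+jxQ_j$. These polynomials are nonzero and have nonnegative coefficients. Each derivative is therefore bounded above and away from zero on $[1/2+\zeta,1-\zeta]$.

Choose $2\le j\le B+2$ with $K^{j-3/2}\le t\le K^{j-1/2}$. Then (13) applies with $\lambda\asymp tK^{-j}\in[K^{-3/2},K^{-1/2}]$. Its right side is $o(K)$, uniformly over subintervals, because $3/(4J-4)<2/J$ for $J\ge2$. Partial summation inserts the monotone weights $e^{-\Delta_k^2/4}$. Letting $K\to\infty$ and then $\zeta\to0$ proves (a).

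(b) Uniformly in $t$, $\mathbb Eg_K(t)=g(t)+O(1/K)$. The random part of $g_K(t)$ consists of $\lfloor K/2\rfloor$ independent terms in $[-2/K,2/K]$. Hoeffding's inequality gives

$$
\mathbb P\{|g_K(t)-\mathbb Eg_K(t)|>\eta/4\}\le2e^{-K\eta^2/64}.
$$

Both $g_K$ and $g$ are $1$-Lipschitz, since $|x|e^{-x^2/4}\le1$. A union bound over a grid of spacing $\eta/4$ completes the proof. ∎

### C.2 Proofs of the Results in Section 2.2

**Proof of Theorem 4.** Fix $v$ and put $e_r=v^{\rm T}R^{\circ(2r+1)}v$. For $i\ge1$, let $I_i=\{r:\lfloor\sqrt{2r}\rfloor=i\}$. Apply Lemma 5 with $A=R^{\circ3}$ and $L=i^2$, so that $q_s=e_{s+1}$.

If $r\in I_i$, then $s=r-1$ satisfies $0\le s\le L$ and $|s-L/2|\le\sqrt L$. Thus $2^{-L}\binom Ls\ge c/i$. Since $c_r\le Ci^{-3}$ on $I_i$,

$$
\sum_{r\in I_i}c_re_r\le C\log(2p)\,i^{-4}\sum_{r=1}^{3i^2}e_r.
$$

Let $\mathcal I$ be the set of $i$ for which $I_i$ meets $S$. A dyadic decomposition and the hypothesis give $\sum_{i\in\mathcal I,\,i\ge y}i^{-4}\le C\delta y^{-3}$ for $y>0$. Summing over $i\in\mathcal I$ and exchanging the sums yields

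$$
\sum_{r\in S}c_re_r\le C\delta\log(2p)\sum_{r\ge1}r^{-3/2}e_r\le C\delta\log(2p)\sum_{r\ge1}c_re_r.\qquad\blacksquare
$$

**Proof of Theorem 2.** All constants may depend on $a$.

*Step 1: the coefficients.* Put $z_K=\int e^{-x^2/2}d\nu_K$. By (12), $z_K\to\sqrt\theta$ and $w^K$ converges weakly to $\mathcal N(0,1-\theta)$. For fixed $r$, (12) and the Hermite generating function give

$$
b_r=z_K^{-1}\int e^{-x^2/2}H_r(x)\,d\nu_K(x)\to\mathbb EH_r(\sqrt{1-\theta}\,Z)=\theta^r. \tag{14}
$$

These limits are uniform over the choices of $\tau_k$. Lemma 1 gives

$$
|b_r|\le z_K^{-1},\qquad|z_Kb_r-g_K(t_r)|\le\varepsilon_r. \tag{15}
$$

By dominated convergence, $V(w^K)\to\sum_rc_r\theta^{2r}=\theta^{-1}\arcsin\theta$, which is less than $\pi/2$.

*Step 2: large coefficients are sparse.* Put $\beta=\theta^{3/2}/2$ and $\eta=\beta^2/4$. Suppose that $|g_K-g|\le\eta$ on $[-T,T]$, where $T\ge1$. Choose $d\ge1$ with $g(d)\le\eta$. Then

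$$
|g_K(t)|\le\beta^2/2\qquad(d\le|t|\le T). \tag{16}
$$

Choose $r_0$ such that $t_r\ge d$ and $\varepsilon_r\le\beta/2$ for $r\ge r_0$. Let $S=\{r\ge r_0:|b_r|>\theta\}$. For large $K$ we have $z_K\ge3\sqrt\theta/4$, so (15) gives $|g_K(t_r)|\ge\beta$ for $r\in S$. By (16), every such $t_r$ exceeds $T$.

Suppose that $u_1,\dots,u_\ell$ lie in an interval of length $T$, are pairwise at distance at least $d$, and satisfy $|g_K(u_j)|\ge\beta$. Let $s_j$ be the sign of $g_K(u_j)$. Symmetry of $\nu_K$, the Cauchy–Schwarz inequality and $g_K(0)\le1$ give

$$
\ell^2\beta^2\le\Big|\int e^{-x^2/4}\sum_js_je^{iu_jx}\,d\nu_K(x)\Big|^2\le\sum_{j,j'}|g_K(u_j-u_{j'})|\le\ell+\frac{\ell^2\beta^2}2.
$$

Hence $\ell\le2/\beta^2$. Taking a maximal $d$-separated subset shows that the points $t_r$, $r\in S$, in any interval of length $T$ have at most $C$ distinct integer parts. No such point lies in $[0,T]$. Therefore $S$ satisfies the hypothesis of Theorem 4 with $\delta=C/T$.

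*Step 3: parts (a) and (b).* By (14) and the definition of $S$, we have $b_r^2\le\theta^2+o(1)$ uniformly over $r\ge1$ outside $S$. On $S$, (15) gives $b_r^2\le C$. Theorem 4 and (2) imply

$$
\Lambda(w^K,p)\le\theta^2+o(1)+\frac{C\log(2p)}T,
$$

where the $o(1)$ term does not depend on $p$.

By Lemma 6, we may take $T=K^{B+1}$ in (a). In (b), we may take $T=\exp(K\eta^2/128)$ with probability tending to one, and set $c=\eta^2/256$. This proves both upper bounds. If $p\to\infty$, Lemma 2 with $r=1$ and arbitrarily small $\delta$ gives the matching lower bound, since $b_1\to\theta$.

*Step 4: part (c).* Use (14) for bounded $r$, and (15) with $|g_K|\le g_K(0)$ for large $r$. This gives

$$
\limsup_{K\to\infty}\ \sup_{r\ge0}b_r^2\le\frac{g(0)^2}\theta=\frac2{1+\theta}.
$$

By (2), this bounds both $\Lambda$ and the ratio of the full variances. Conversely, weak convergence of $w^K$ gives

$$
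\lim_{L\to\infty}\lim_{K\to\infty}A_L(w^K)^2=\big(\mathbb Ee^{(1-\theta)Z^2/4}\big)^2=\frac2{1+\theta}.
$$

For each fixed $L$ and $\varepsilon$, inequality (10) eventually applies, because $V(w^K)\le\pi/2$ for large $K$ and $K=o(\log\log p)$. This proves (c). ∎

**Proof of Theorem 3.** Theorem 1(b), with $\eta=\pi/2-V_0$ and $\varepsilon=1/2$, excludes every $K\le C^{-1}\log\log p$.

For the upper bound, choose $a$ so large that $\theta^{-1}\arcsin\theta<V_0$. Take $K=\lceil c(a)^{-1}\log\log p\rceil$. By Theorem 2, the jittered design satisfies $V(w^K)\le V_0$ and $\Lambda(w^K,p)<1$ with probability tending to one. Such a design therefore exists for all large $p$. ∎
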